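# Implementing the "Wisdom of the Crowd" with a Noisy or Correlated Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kremer, Mansour, and Perry found the welfare-maximizing recommendation policy for $T$ myopic agents who choose between two actions with independent, deterministic rewards. We keep the a priori better action deterministic and allow the other to be noisy and correlated with it. With independent priors, an atomless first reward, and arbitrary integrable noise, the optimal policy is unique and is a threshold policy. With deterministic rewards and arbitrary correlation, we give an optimal policy in closed form. With noisy ratings on a finite scale and a full-support prior, we show that incentive constraints bind for the first $(1+o(1))\ln T/\kappa$ agents, where $\kappa$ solves an explicit equation. During that phase the optimal policy is asymptotically a Kullback–Leibler upper-confidence rule whose level at date $t$ is $\kappa t$.

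## 1 Introduction

A recommendation platform learns about a hotel or a route only when a user tries it. The user bears the cost of the trial and later users collect the benefit. Since the platform cannot give orders, it must ration its experiments so that its advice remains worth taking.

Kremer, Mansour, and Perry (2014), henceforth KMP, solved this problem for two actions. The first agent reveals the reward $R_1$ of the a priori better action. A sequence of thresholds on $R_1$ then determines who tries the alternative, and after a bounded number of agents incentives cease to matter. Their solution assumes that one trial reveals the value of the alternative, and that $R_1$ says nothing about this value. In practice one review is weak evidence, and neighboring hotels or parallel roads have much in common. For noisy rewards KMP give a near-optimal mechanism and leave the optimal one open.

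We drop both assumptions on the alternative. Section 2 describes the model. As in KMP, the first action is deterministic, and with positive probability its reward makes the alternative look better.

Section 3 characterizes the optimal policies for every such prior (Theorem 5). If the priors are independent and $R_1$ is atomless, thresholds remain exactly optimal whatever the noise: agent $t$ is sent to the alternative if and only if $R_1\le i_t(h)$, where $h$ is the alternative's record so far. The thresholds come from a backward recursion whose coefficients solve a convex program in $T-2$ variables. If rewards are deterministic but correlated, the order of exploration in KMP is no longer optimal in general. Theorem 6 gives a closed-form solution, which ranks the realizations of $R_1$ by the time a trial takes to pay for itself.

Section 4 determines the asymptotic form of the optimal policy for ratings on a finite scale with a full-support prior (Theorem 7). Suppose that $n$ ratings have empirical distribution $q$, and let $K(q,R_1)$ be the smallest relative entropy from $q$ to a distribution with mean at least $R_1$. While incentives bind, the planner recommends the alternative to agent $t$ essentially when
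$$nK(q,R_1)\le \kappa t .$$
This phase lasts for $(1+o(1))\ln T/\kappa$ agents. Noise therefore turns the bounded phase of KMP's Theorem 8 into a logarithmic one, and we identify the constant.

Section 5 concludes with a remark on transfers. We do not solve the case in which both actions are noisy.

### 1.1 Related Literature

Few exact solutions are known beyond that of KMP. Cohen and Mansour (2019) treat several independent deterministic actions, all but the first having rewards in $\{-1,1\}$. Green (2014) recasts exploration as an acquisition problem in which current purchases enlarge future budgets. Theorem 6 is in the same spirit.

For noisy feedback, Che and Hörner (2018) solve a continuous-time model with binary quality and conclusive news. Papanastasiou, Bimpikis, and Savva (2018) express a Bernoulli version as a linear program.

The closest work is Lyu (2026). For binary quality and general signals, he uses Lagrangian duality to show that the optimal policy is a U-shaped sequence of cutoffs on the platform's belief. The use of duality, and the pattern in Theorem 5(i) of a constrained phase followed by an unconstrained one, should be credited to this line of work. In our model the belief is a distribution over reward distributions, and the outside option is random and hidden from the agents. Our contributions are the threshold theorem for this model, the closed form under correlation, and the sharp description of the constrained phase.

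Mansour, Slivkins, and Syrgkanis (2020) and Sellke and Slivkins (2021) allow many noisy actions and obtain optimal regret rates. They do not identify the welfare-maximizing policy.

Several of our tools come from bandit theory without incentives. Recursions such as (1), and break-even values under nonincreasing discounting, go back to Berry and Fristedt (1985). The function $K$ and the associated confidence bounds appear in Lai (1987), Burnetas and Katehakis (1996), and Cappé et al. (2013), with levels that are logarithmic in time. Lemma 10 is a variant of the inverse Sanov theorem of Ganesh and O'Connell (1999). We prove the versions we use.

## 2 Model

There are two actions and $T\ge3$ agents. Nature draws a pair $(R_1,D)$ from a commonly known joint prior. Action $a_1$ always pays $R_1$. Successive uses of $a_2$, which we call *trials*, pay $Y_1,Y_2,\dots$. Given $(R_1,D)$, these are independent with distribution $D$. We write $R_2$ for the mean of $D$ and assume that $R_1$ and $Y_1$ are integrable. In KMP's main model, $D$ is a point mass and is independent of $R_1$.

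Agents arrive in order and know their positions. Each sees only the planner's message and maximizes his own expected reward. The planner observes all past actions and rewards, commits to a possibly randomized policy, and maximizes the expected total reward.

Let $E_n$ denote expectation given $R_1,Y_1,\dots,Y_n$, write $x^\pm=\max\{\pm x,0\}$, and put
$$\Delta=R_2-R_1,\qquad M_n=E_n[\Delta],\qquad g_n=E_n[\Delta^+],\qquad \gamma=E[\Delta^+].$$
Throughout the paper we assume
$$E[\Delta]<0\qquad\text{and}\qquad \alpha:=E[M_0^+]>0 .$$
The first condition makes agent 1 choose $a_1$. Under independence, the second is KMP's condition $\Pr(R_1<E[R_2])>0$.

By the revelation principle (Myerson 1986; KMP, Lemma 1), it suffices to consider recommendations that agents are willing to follow. Let $A_t=1$ if $a_2$ is recommended to agent $t$, and $A_t=0$ otherwise. Set $A_1=0$ and $N_t=\sum_{s\le t}A_s$. A *policy* specifies each $A_t$ as a function of $R_1$, the first $N_{t-1}$ trial outcomes, and an independent random seed. Define
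$$u_t=E[\Delta A_t],\qquad S_t=\sum_{s=2}^t u_s=E[\Delta N_t].$$
Agent $t$ expects to earn $E[R_1]+u_t$. He follows a recommendation of $a_2$ if $u_t\ge0$, and a recommendation of $a_1$ if $u_t\ge E[\Delta]$. Hence a policy is incentive compatible (IC) exactly when $u_t\ge0$ for all $t$. It is *optimal* if it maximizes $S_T$ among IC policies.

We often modify a policy by letting it imitate another. This is possible whenever it has made at least as many trials as the imitated decision requires, because surplus outcomes can be set aside until they are needed.

## 3 The Optimal Mechanism

After an example, we solve an unconstrained problem in which earlier agents receive larger welfare weights (Lemma 2). We then show that the planner would gain nothing from carrying one agent's surplus forward to later agents (Lemma 3). This implies that the incentive constraints can be represented by such weights. The ordering of the weights yields thresholds (Lemma 4 and Theorem 5). For deterministic rewards we compute the weights explicitly (Theorem 6).

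### 3.1 Example

Let rewards be deterministic, let $T\ge6$, and consider the following correlated prior.

| $R_1$ | Probability | $R_2$ given $R_1$ | Cost of a trial, $-M_0$ | Gain per later agent, $g_0$ |
|---|---|---|---|---|
| 0 | 1/6 | 1 | $-1$ | 1 |
| 1 | 2/3 | 2 with probability 1/4, otherwise 0 | 1/2 | 1/4 |
| 2 | 1/6 | 4 or $-2$, equally likely | 1 | 1 |

The rule of KMP works upward through the values of $R_1$ as fast as incentives allow. Agent 2 tries $a_2$ when $R_1=0$, and half of the time when $R_1=1$. Agent 3 covers the rest of $R_1=1$ and half of $R_1=2$, and agent 4 finishes. This gives $(u_2,u_3,u_4)=(0,0,1/3)$.

Suppose instead that agent 2 tries $a_2$ when $R_1\in\{0,2\}$, and agent 3 tries it when $R_1=1$. Then $(u_2,u_3,u_4)=(0,0,1/2)$, and later agents are unaffected. The state $R_1=2$ deserves priority although its trial is the most expensive. Its cost is recovered after one agent, against two for $R_1=1$.

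### 3.2 Preliminaries

**Lemma 1.** *The set of vectors $(u_2,\dots,u_T)$ generated by all policies, IC or not, is convex and compact.*

The proof is in the Appendix.

**Definition 1.** A *weight vector* is a sequence $w_2\ge\dots\ge w_T=1$, extended by $w_t=0$ for $t>T$. Its value $\Phi(w)$ is the maximum of $\sum_t w_tu_t$ over all policies.

The function $\Phi$ is convex. Given $w$, set $B_{T+1}(n)=0$ and
$$B_t(n)=(w_t-w_{t+1})M_n+E_n\big[B_{t+1}(n+1)^+\big]-B_{t+1}(n)^- .\tag{1}$$
A policy *follows $B$* if, almost surely, $A_t=1$ whenever $B_t(N_{t-1})>0$ and $A_t=0$ whenever $B_t(N_{t-1})<0$. Let $V_t(n)$ be the largest conditional expected weighted surplus from dates $t,\dots,T$ when $n$ trials have been observed.

**Lemma 2.** *A policy attains $\Phi(w)$ if and only if it follows $B$. Moreover,*
$$V_t(n)-V_{t+1}(n)=B_t(n)^+,\qquad B_t(n)\ge w_tM_n,\qquad \Phi(w)=\sum_{t=2}^TE[B_t(0)^+].$$

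**Proof.** Backward induction gives $V_{T+1}=0$ and
$$V_t(n)=\max\{V_{t+1}(n),\ w_tM_n+E_n[V_{t+1}(n+1)]\}.$$
For the moment, define $B_t(n)$ as the second entry minus the first. Then $B_T(n)=M_n$, and for $t<T$,
$$\begin{aligned}V_{t+1}(n+1)&=V_{t+2}(n+1)+B_{t+1}(n+1)^+,\\ V_{t+1}(n)&=w_{t+1}M_n+E_n[V_{t+2}(n+1)]+B_{t+1}(n)^-.\end{aligned}$$
Substitution gives (1), so the two definitions agree. The characterization and the two identities follow. Finally, an extra observation can be set aside, so $E_n[V_{t+1}(n+1)]\ge V_{t+1}(n)$. This gives the inequality. □

### 3.3 Incentive-Compatibility Constraints

The *relaxed problem* is to maximize $S_T$ subject only to $S_t\ge0$ for $2\le t<T$.

**Lemma 3.** *The relaxed problem has an IC solution.*

**Proof.** By Lemma 1 we can choose, among its solutions, one that maximizes $\sum_s s\,u_s$. We claim that if $t<T$ and $S_t>0$, then $u_{t+1}\ge u_t$. Write $u_{t+1}-u_t=x-y$, where
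$$x=E[\Delta;\,A_t=0,A_{t+1}=1],\qquad y=E[\Delta;\,A_t=1,A_{t+1}=0].$$

Suppose $y>0$. Recommend $a_2$ to agent $t+1$ on the second event as well, and keep all other recommendations. This raises $S_T$ and preserves the constraints, a contradiction.

Suppose $x<0$. Using $a_1$ again reveals nothing, so the planner knows before date $t$ whether the first event will occur. On that event, exchange the two recommendations with a small independent probability $\varepsilon$. The only partial sum that changes is $S_t$, and it stays positive. But $\sum_s s\,u_s$ rises by $\varepsilon|x|$, again a contradiction. This proves the claim.

The policy $A_t=\mathbf 1\{M_0>0\}$ has $u_t=\alpha$ for all $t\ge2$, so our solution has $S_T>0$. Let $t$ be the first date with $S_t>0$. Then $u_s=0$ for $s<t$, and $u_t>0$. The claim gives $0<u_t\le u_{t+1}\le\dots\le u_T$. □

### 3.4 Optimality of the Threshold Policy

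**Definition 2.** A *threshold policy* assigns a number $i_t(h)$ to each date $t\ge 2$ and record $h=(y_1,\dots,y_n)$ of trial outcomes. It recommends $a_2$ exactly when $R_1\le i_t(h)$.

The next lemma will rule out intervals of indifference.

**Lemma 4.** *For every weight vector, $E_n[B_t(n+1)^+]\ge B_t(n)^+$.*

**Proof.** We use backward induction, the case $t=T+1$ being trivial. We claim that
$$B_t(n+1)^+\ge (w_t-w_{t+1})M_{n+1}+B_{t+1}(n+1)^+ .$$
If $B_{t+1}(n+1)\ge0$, this follows from (1) and the induction hypothesis. Otherwise $M_{n+1}<0$ by Lemma 2, and the right side is nonpositive. Now apply $E_n$. By (1), the right side becomes at least $B_t(n)$, and the left side is nonnegative. □

**Theorem 5.** *The function $\Phi$ attains its minimum over weight vectors, and the minimum equals the optimal value of $S_T$. Fix any minimizer $w$, and let $\tau=\min\{t:w_t=1\}$.*

*(i) An optimal policy exists. An IC policy is optimal if and only if it follows $B$ and has $u_t=0$ for all $t<\tau$. From date $\tau$ on, it acts as an unconstrained planner with the same information would.*

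*(ii) Suppose that $R_1$ is atomless and independent of $D$. Then the optimal policy is unique up to null sets and is a threshold policy. The threshold $i_t(h)$ is the unique value of $R_1$ at which (1) vanishes, given the record $h$.*

**Proof.** Summation by parts gives
$$\sum_{t=2}^T w_tu_t=S_T+\sum_{t=2}^{T-1}(w_t-w_{t+1})S_t .$$
Thus $\Phi$ is the Lagrangian dual function of the relaxed problem, with multipliers $w_t-w_{t+1}\ge0$. By Lemma 1 this problem is a finite-dimensional convex program. The policy with $u_t\equiv\alpha$ satisfies its constraints strictly. By Slater's theorem the dual minimum is attained and equals the relaxed maximum. By Lemma 3, that maximum is attained by an IC policy.

(i) Every IC policy satisfies
$$S_T\le\sum_t w_tu_t\le\Phi(w).\tag{2}$$
It is optimal exactly when both inequalities are equalities. The first is an equality when $u_t=0$ for all $t<\tau$, and the second when the policy follows $B$. For $t\ge\tau$ all remaining weights equal one, so $B_t$ is the same as for an unconstrained planner.

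(ii) Let $m(h)$ be the posterior mean of $R_2$, and $P(dy\mid h)$ the distribution of the next outcome. By independence, neither depends on $R_1$. Ignoring a null set of records, we have $B_t(n)=b_t(R_1,h)$, where $b_T(r,h)=m(h)-r$ and
$$b_t(r,h)=(w_t-w_{t+1})(m(h)-r)+\int b_{t+1}(r,hy)^+P(dy\mid h)-b_{t+1}(r,h)^- .$$
By induction, $b_t(\cdot,h)$ is Lipschitz, uniformly in $h$, and tends to $-\infty$ as $r\to\infty$. Lemmas 2 and 4 use only integrability of the prior. They therefore apply with $R_1$ fixed at $r$ and the posterior given $h$ as the prior. In particular, $b_t(r,h)>0$ for $r<m(h)$.

We show by backward induction that $b_t$ is strictly decreasing in $r$. If $b_{t+1}$ is, then all three terms above are nonincreasing. Take $r<r'$. If $b_{t+1}(r,h)\le0$, the third term falls strictly between $r$ and $r'$. If $b_{t+1}(r,h)>0$, Lemma 4 shows that $b_{t+1}(r,hy)>0$ with positive probability, so the second term falls strictly.

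Hence $b_t(\cdot,h)$ has a unique zero $i_t(h)$. Since $R_1$ is atomless and independent of the outcomes, $\Pr(R_1=i_t(Y_1,\dots,Y_n))=0$ for all $t$ and $n$. Up to null sets, the threshold policy is thus the only policy that follows $B$. By (i), it is the unique optimal policy. □

### 3.5 The Optimal Policy for Correlated Deterministic Rewards

Suppose now that $D$ is a point mass, so that one trial reveals $R_2$. Given $R_1$, a trial costs its agent $c=-M_0$ and is worth $g_0$ to each later agent. Define the *payback period* $P=c/g_0$. If $g_0=0$, which implies $c\ge0$, set $P=\infty$.

Rank the realizations by $P$, breaking ties at random if necessary. This gives a variable $Z$, uniform on $[0,1]$, with $P=Q(Z)$ almost surely. Here $Q$ is the quantile function of $P$, with the convention $Q(1)=\infty$. Put
$$\mathrm{Loss}(z)=E[c;\,Z\le z],\qquad \mathrm{Gain}(z)=E[g_0;\,Z\le z].$$
Both functions are continuous. Starting from $z_1=0$, define the nondecreasing sequence
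$$z_t=\max\{z\in[0,1]:\ \mathrm{Loss}(z)-\mathrm{Loss}(z_{t-1})\le \mathrm{Gain}(z_{t-1})\}.$$

**Theorem 6.** *For deterministic rewards with any joint prior satisfying the assumptions of Section 2, the following policy is optimal. Agent $t$ is the first to try $a_2$ if and only if*
$$z_{t-1}<Z\le z_t\qquad\text{and}\qquad P<T-t .$$
*After a trial, every agent is sent to the better action.*

**Proof.** We construct a weight vector for which this policy is IC and makes both inequalities in (2) tight. Since (2) holds for every weight vector and every IC policy, this proves optimality.

Let $p_t=Q(z_t)$ for $t\ge2$. At $z^*=\Pr(P\le0)$ we have $\mathrm{Loss}(z^*)=-\alpha<0$, while $\mathrm{Loss}(1)>0$. Hence $z_2>z^*$ and $0<p_2\le p_3\le\cdots$.

Let $\sigma\le T-1$ be the first $t\ge2$ with $p_t\ge T-t-1$, and put $p_*=\min\{p_\sigma,T-\sigma\}$. Then $p_*\ge T-\sigma-1$, and $p_t\le p_*$ for $t<\sigma$. Define
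$$w_t=1\ \ (\sigma<t\le T),\qquad w_\sigma=\frac{T-\sigma}{p_*},\qquad w_t=\Big(1+\frac1{p_t}\Big)w_{t+1}\ \ (t<\sigma).$$

Fix $R_1$ and the seed. If $g_0=0$, never trying $a_2$ maximizes the weighted surplus. Otherwise, the best weighted surplus with a first trial at date $t$ is $g_0\psi_t$, where $\psi_t=\sum_{s>t}w_s-w_tP$. Direct calculation gives
$$\psi_t-\psi_{t+1}=w_{t+1}\Big(1-\frac P{p_t}\Big)\ \ (t<\sigma),\qquad \psi_\sigma=w_\sigma(p_*-P).$$
For $t>\sigma$ we have $\psi_t=T-t-P\le p_*-P\le\psi_\sigma^+$. With $p_1=-\infty$, it follows that:

- a date $t<\sigma$ is best when $p_{t-1}\le P\le p_t$;
- the date $\sigma$ is best when $p_{\sigma-1}\le P\le p_*$;
- never trying is best when $P\ge p_*$.

The stated policy makes these choices. For $t<\sigma$, the condition $Z\le z_t$ already implies $P<T-t$. On $z_{\sigma-1}<Z\le z_\sigma$, a trial occurs only if $P\le p_*$ and is omitted only if $P\ge p_*$. On $Z>z_\sigma$ we have $P\ge p_\sigma\ge p_*\ge T-\sigma-1$, so no trial occurs. The policy therefore attains $\Phi(w)$.

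It remains to check incentives. For $t<\sigma$ we have $p_t<\infty$, so $z_t<1$. The inequality defining $z_t$ is then tight, which says that $u_t=0$. At date $\sigma$, the condition $P<T-\sigma$ removes only trials with $c\ge0$, so $u_\sigma\ge0$. If $w_\sigma>1$, then $p_\sigma<T-\sigma$, nothing is removed, and $u_\sigma=0$. Later agents are sent to $a_2$ only when it is known to be better. Thus the policy is IC and $\sum_tw_tu_t=S_T$. □

Under independence, $P=(r-E[R_2])/E[(R_2-r)^+]$ at $R_1=r$, which is nondecreasing in $r$. In KMP's notation, the ranks $z_t$ then correspond to $i^{t,\infty}$, and $P<T-t$ becomes $R_1<\theta_t$. This recovers their Theorem 7 with one small correction. The final cap, printed as $\theta_\tau$ in the May 2013 version, should be $\max\{\theta_\tau,i^{\tau-1,\infty}\}$, with $\tau$ as defined there.

## 4 The Stochastic Case

Theorem 5 leaves the weights, and hence the length of the constrained phase, to a convex program. We now determine both asymptotically.

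### 4.1 Model

In this section, trials produce ratings in a finite subset of $[0,1]$ that contains $0$ and $1$, and $R_1\in(0,1)$. For every $r\in(0,1)$, the prior of $D$ given $R_1=r$ has full support on the simplex of rating distributions. Independence is not required. Define
$$K(q,r)=\min\{\mathrm{KL}(q\,\|\,p):\ \mathrm{mean}(p)\ge r\},\qquad I=K(D,R_1),$$
where $\mathrm{KL}(q\|p)=\sum_yq(y)\ln(q(y)/p(y))$. On the event $\Delta<0$ we have $0<I<\infty$. One can think of $I$ as the evidence against $a_2$ supplied by an average trial.

### 4.2 Setting the Thresholds

Suppose that at date $t$ the planner uses $a_2$ unless the accumulated evidence against it exceeds $\rho t$. Heuristically, a superior alternative is then used almost always, and an inferior one a fraction $\min\{1,\rho/I\}$ of the time. An agent expects to gain $\gamma$ from the first case and to lose
$$f(\rho)=E\big[\Delta^-\min\{1,\rho/I\}\big]$$
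from the second. The function $f$ is continuous, concave, and nondecreasing. It has $f(0)=0$ and limit $E[\Delta^-]>\gamma>0$. So there is a unique $\kappa>0$ at which gain and loss balance:
$$E\big[\Delta^-\min\{1,\kappa/I\}\big]=E[\Delta^+].\tag{3}$$

For each $T$, fix any optimal policy and any minimizer $w$ of $\Phi$. Let $\lambda_t=(w_t-1)^+$, the shadow price of agent $t$'s constraint. Let $t^*$ be the first agent with $u_t>0$. By Theorem 5, $\tau\le t^*$.

**Theorem 7.** *Under the assumptions of Section 4.1, the following hold.*

*(i) As $T\to\infty$, both $\tau$ and $t^*$ equal $(1+o(1))\ln T/\kappa$.*

*(ii) For every $\varepsilon>0$ there is $t_0$, independent of $T$, such that for $t_0\le t<t^*$,*
$$e^{-(\kappa+\varepsilon)t}\le\lambda_t+\frac1T\le e^{-(\kappa-\varepsilon)t}.$$

*(iii) For every $\varepsilon>0$ and $r\in(0,1)$ there is $t_0$, independent of $T$, with the following property. Let $t_0\le t<t^*$ and $R_1=r$, and suppose that the $n$ trials before date $t$ have empirical distribution $q$. Then, almost surely, agent $t$ is sent to*
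$$a_2\ \text{ if }\ nK(q,r)\le(\kappa-\varepsilon)t,\qquad a_1\ \text{ if }\ nK(q,r)\ge(\kappa+\varepsilon)t .$$

Here and below, $nK(q,r)=0$ when $n=0$.

### 4.3 Analysis

We first show that the weights are bounded and that a superior alternative is seldom withheld. Put $W=\gamma/\alpha$, and note that $|\Delta|\le1$.

**Lemma 8.** *We have $w_2\le W$. Moreover, $E[\Delta^+N_t]\ge\gamma t-o(t)$ as $t\to\infty$, uniformly in $T\ge t$.*

**Proof.** Send agent 2 to $a_2$ exactly when $M_0>0$, and then imitate the optimal policy one period late. For $t<T$, $u_t\neq0$ implies $w_t=w_{t+1}=1$. The new weighted surplus is therefore $w_2\alpha+S_T-u_T$. It cannot exceed $\Phi(w)=S_T$, so $w_2\alpha\le u_T\le\gamma$.

For the second claim, fix $k$ and take $t>k+1$. Let $\Gamma=\{M_k>0\}$ and $e_k=E[\Delta^+-\Delta\mathbf 1_\Gamma]$. The integrand is nonnegative. By the law of large numbers and martingale convergence, $M_k\to\Delta$ almost surely, so $e_k=\gamma-E[M_k^+]\to0$.

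Modify the optimal policy by always recommending $a_2$ at dates $2,\dots,k+1$, and by also recommending it on $\Gamma$ at dates $k+2,\dots,t$. Keep all other recommendations. The weighted surplus cannot rise, so
$$0\ge-kW+\sum_{s=k+2}^t\big(E[\Delta^+(1-A_s)]-We_k\big).$$
Hence $\gamma(t-1)-E[\Delta^+N_t]\le k(1+W)+tWe_k$. Divide by $t$, and let first $t$ and then $k$ tend to infinity. □

The next lemma gives one necessary and one sufficient condition for a trial. They come from shifting an optimal plan later or earlier in time. Define
$$\beta_t=\max\Big\{\frac1T,\ \frac{\lambda_t-\lambda_{2t}}{2tW}\Big\}.$$

**Lemma 9.** *(a) If $2\le s\le t\le T$ and $B_s(n)\ge0$, then $g_n\ge\beta_tM_n^-$.*

*(b) For $2\le t<T$ and $k\ge1$,*
$$B_t(n)^+\ge E_n[M_{n+k}^+]-\lambda_t-\frac{2kW}{T-t}.$$

**Proof.** (a) We may assume $M_n<0$. Take a plan $(A_v)_{v\ge s}$ that attains $V_s(n)$ and has $A_s=1$. Delaying it by $j$ periods cannot help. Since $E_n[\Delta A_v]\le g_n$ and the weights are nonincreasing,
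$$0\le\sum_{v=s}^T(w_v-w_{v+j})E_n[\Delta A_v]\le-(w_s-w_{s+j})M_n^-+jw_sg_n .$$
Taking $j=T$ gives $M_n^-\le Tg_n$. Taking $j=2t-s$ gives $(\lambda_t-\lambda_{2t})M_n^-\le2tWg_n$.

(b) Take a plan $(A_s)_{s>t}$ that attains $V_{t+1}(n)$. Let $x=\max_{s>t}E_n[\Delta A_s]$, attained at $s_0$. Run the plan one period early, and give the last agent the recommendation $A_{s_0}$. This yields
$$V_t(n)\ge\sum_{s=t+1}^Tw_{s-1}E_n[\Delta A_s]+x\ge V_{t+1}(n)-\lambda_t+x,$$
because the differences $w_{s-1}-w_s$ are nonnegative and sum to $\lambda_t$. By Lemma 2, $B_t(n)^+\ge x-\lambda_t$.

Another plan from date $t+1$ makes $k$ trials, or as many as time allows, and then follows the sign of $M_{n+k}$. Comparing with it gives
$$x\sum_{s>t}w_s\ge V_{t+1}(n)\ge E_n[M_{n+k}^+]\sum_{s>t}w_s-2kW .$$
Divide by $\sum_{s>t}w_s\ge T-t$. □

The two posterior quantities in Lemma 9 have the same exponential order. The proof of this fact is in the Appendix.

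**Lemma 10.** *Fix $r\in(0,1)$. The function $K(\cdot,r)$ is continuous. It vanishes when $\mathrm{mean}(q)\ge r$, and otherwise*
$$K(q,r)\le\ln\frac{1-\mathrm{mean}(q)}{1-r}.\tag{4}$$
*For each $\varepsilon>0$ there is $C=C(r,\varepsilon)$ such that, whenever $R_1=r$ and $n$ trials have empirical distribution $q$:*

*(a) $g_n\le Ce^{-nK(q,r)+\varepsilon n}$;*

*(b) $E_n[M_{n+k}^+]\ge C^{-1}e^{-nK(q,r)-\varepsilon n}$ for all $k\ge C(n+1)$;*

*(c) $|M_n-(\mathrm{mean}(q)-r)|\le\varepsilon$ if $n\ge C$.*

**Proof of Theorem 7.** We place the policies for all $T$ on one probability space, with the same $R_1,D,Y_1,Y_2,\dots$. Let $q_n$ be the empirical distribution of the first $n$ outcomes. Almost surely, $K(q_n,R_1)\to I$ and $M_n\to\Delta$.

*Step 1: for each $\rho\in(0,\kappa)$ there is $t_0$ such that $\beta_t\le e^{-\rho t}$ whenever $t_0\le t<t^*$.*

Suppose not. Then there is a sequence of pairs $(t,T)$ with $t\to\infty$, $S_t=0$, and $\beta_t>e^{-\rho t}$. By Lemma 9(a), a trial that follows $n$ earlier trials and occurs by date $t$ requires $g_n\ge e^{-\rho t}M_n^-$.

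On the event $\Delta<0$, Lemma 10(a) gives $g_n/M_n^-\le e^{-nI+o(n)}$ almost surely. Hence $\limsup N_t/t\le\min\{1,\rho/I\}$ on that event. By the reverse Fatou lemma,
$$\limsup E[\Delta^-N_t]/t\le f(\rho)<\gamma .$$
But $S_t=0$ and Lemma 8 give $E[\Delta^-N_t]=E[\Delta^+N_t]\ge\gamma t-o(t)$. This contradiction proves Step 1.

Since $\lambda_t=0$ for $t\ge t^*$, we obtain $\lambda_t-\lambda_{2t}\le2tWe^{-\rho t}$ for all $t\ge t_0$. Sum this over $t,2t,4t,\dots$. As $\rho<\kappa$ was arbitrary,
$$\lambda_t\le e^{-\kappa t+o(t)}\quad\text{uniformly in }T.\tag{5}$$

*Step 2: for each $\rho>\kappa$ there is $t_0$ such that $\lambda_t+1/T\ge e^{-\rho t}$ whenever $t_0\le t\le T$.*

Suppose that $\lambda_t+1/T<e^{-\rho t}$ along a sequence of pairs with $t\to\infty$. Fix $\xi\in(1,\rho/\kappa)$ and put $t'=\lfloor\xi t\rfloor$. Since $T>e^{\rho t}$, eventually $t'\le T/2$. We will show that $S_{t'}<0$.

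Apply Lemma 9(b) at dates $s\le t'$ with $k=t^2$. By (5) and the monotonicity of $\lambda$,
$$\lambda_s+\frac{2t^2W}{T-s}\le\begin{cases}e^{-\kappa s+o(t)},&2\le s<t,\\ e^{-\rho t+o(t)},&t\le s\le t',\end{cases}$$
uniformly in $s$. For almost every realization with $\Delta<0$, Lemma 10(b) gives
$$E_n[M^+_{n+t^2}]\ge e^{-nI-o(t)}\quad\text{uniformly in }n\le t',$$
where the error term may depend on the realization. If $A_s=0$, then $N_s=N_{s-1}$ and $B_s(N_s)\le0$. Therefore $A_s=0$ implies
$$N_sI\ge\kappa s-o(t)\ \text{ if }s<t,\qquad N_sI\ge\rho t-o(t)\ \text{ if }t\le s\le t'.$$
The first bound also holds for $s=1$.

Let $s$ be the last date up to $t'$ with $A_s=0$, so that $N_{t'}=N_s+t'-s$. Write $\phi=\min\{1,\kappa/I\}$. If $s<t$, then
$$N_{t'}\ge \kappa s/I+(t-s)+(t'-t)-o(t)\ge(\phi+\xi-1)t-o(t).$$
If $s\ge t$, then $N_{t'}\ge\rho t/I-o(t)$. Thus
$$\liminf N_{t'}/t\ge\min\{\phi+\xi-1,\ \rho/I\}\ge\xi\phi .$$
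The last inequality is strict when $I>\kappa$. The event $\{\Delta<0,\ I>\kappa\}$ has positive probability, because $f(\kappa)<E[\Delta^-]$. Fatou's lemma and (3) now give
$$\liminf E[\Delta^-N_{t'}]/t>\xi\gamma .$$
Since $E[\Delta^+N_{t'}]\le\xi\gamma t$, eventually $S_{t'}<0$. This contradicts incentive compatibility.

*Step 3: parts (i) and (ii).*

Since $\beta_t\ge1/T$, Step 1 gives
$$1/T\le e^{-\kappa t+o(t)}\quad\text{for }t<t^*.\tag{6}$$
At $t=t^*-1$ this yields $\limsup t^*/\ln T\le1/\kappa$. Step 2, applied at $t=\max\{\tau,t_0\}$ where $\lambda_t=0$, yields $\liminf\tau/\ln T\ge1/\kappa$. As $\tau\le t^*$, part (i) follows. Part (ii) follows from (5), (6), and Step 2.

*Step 4: part (iii).*

Let $t<t^*$ be large, and note that $n\le t$. Suppose first that $nK(q,r)\le(\kappa-\varepsilon)t$. Lemma 10(b), with $\varepsilon/2$ in place of $\varepsilon$, gives
$$E_n[M^+_{n+t^2}]\ge C^{-1}e^{-(\kappa-\varepsilon/2)t}.$$
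By (5) and (6), $\lambda_t+2t^2W/(T-t)\le e^{-\kappa t+o(t)}$. Lemma 9(b) gives $B_t(n)>0$, so $a_2$ is recommended.

Suppose next that $nK(q,r)\ge(\kappa+\varepsilon)t$. Then $K(q,r)\ge\kappa$, and (4) gives
$$r-\mathrm{mean}(q)\ge d:=(1-r)(e^\kappa-1),\qquad n\ge\frac{\kappa t}{\ln(1/(1-r))}.$$
For large $t$, Lemma 10 therefore gives $M_n^-\ge d/2$ and $g_n\le Ce^{-(\kappa+\varepsilon/2)t}$. On the other hand, Step 2 and (5) give
$$\beta_t\ge\frac{\lambda_t+1/T-\lambda_{2t}}{2tW+1}\ge e^{-\kappa t-o(t)} .$$
So $g_n<\beta_tM_n^-$. By Lemma 9(a), $B_t(n)<0$, and $a_1$ is recommended. □

## 5 Concluding Remarks: Monetary Transfers

KMP observe that an outside budget can speed up exploration. Lemma 3 shows that money raised from earlier agents cannot increase welfare. Suppose that the planner may charge or subsidize agents, but that each agent can take $a_1$ for free. The expected payment collected from agent $t$ is then at most $u_t$. If the planner's cumulative expected balance must stay nonnegative, agent 1 takes $a_1$ and $S_t\ge0$ at every date. These are the constraints of the relaxed problem, whose optimum needs no transfers.

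The proof of Lemma 3 uses the fact that repeating $a_1$ reveals nothing. When both actions are noisy, the exchange in that proof is unavailable, and we do not obtain ordered weights. Extending the results to that case remains open.

## A Appendix

**Proof of Lemma 1.** For a binary string $b=(b_2,\dots,b_t)$, let $x_b$ be the probability that $(A_2,\dots,A_t)=b$, conditional on $R_1,D,Y_1,Y_2,\dots$. Then
$$x_\emptyset=1,\qquad x_b\ge0,\qquad x_{b0}+x_{b1}=x_b,$$
and $x_b$ depends only on $R_1$ and the first $b_2+\dots+b_{t-1}$ outcomes. Conversely, every family with these properties comes from a policy: after the string $b$, recommend $a_2$ with probability $x_{b1}/x_b$, or arbitrarily if $x_b=0$.

These families form a convex, bounded, weak\*-closed subset of a finite product of $L^\infty$ spaces. By the Banach–Alaoglu theorem, this set is weak\*-compact. Each $u_t$ is a finite sum of terms $E[\Delta x_b]$, which are linear and weak\*-continuous because $\Delta$ is integrable. The image is therefore convex and compact. □

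**Proof of Lemma 10.** If $\mathrm{mean}(q)\ge r$, take $p=q$ in the definition of $K$. Otherwise, mix $q$ with the point mass $\delta_1$ so that the mean becomes $r$. The weight on $q$ is $(1-r)/(1-\mathrm{mean}(q))$, which gives (4).

For $\zeta\in(0,1)$, put $\ell=\ln(1/(1-\zeta))$. Let $U(p,\zeta)$ be the set of distributions $p'$ with $p'\ge(1-\zeta)p$ in every coordinate. On this set,
$$\mathrm{KL}(q\|p')\le\mathrm{KL}(q\|p)+\ell .$$
The set is a translate of the simplex scaled by $\zeta$, so it contains a ball whose radius does not depend on $p$. By full support and compactness, its prior probability given $R_1=r$ is at least some $c(\zeta)>0$, uniformly in $p$.

The posterior has density proportional to $e^{-n\mathrm{KL}(q\|p)}$ with respect to the prior. Using $U(q,\zeta)$, we see that the normalizing constant lies between $c(\zeta)e^{-n\ell}$ and $1$. Hence every measurable set $F$ of distributions has posterior probability at most
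$$c(\zeta)^{-1}\exp\Big(n\ell-n\inf_{p\in F}\mathrm{KL}(q\|p)\Big).$$
For (a), take $F=\{p:\mathrm{mean}(p)\ge r\}$ and $\ell\le\varepsilon$, and use $\Delta^+\le1$. For (c), take $F=\{p:|\mathrm{mean}(p)-\mathrm{mean}(q)|>\varepsilon/2\}$. By Pinsker's inequality the infimum is at least $\varepsilon^2/2$, so any $\ell\le\varepsilon^2/4$ suffices.

For (b), choose $\zeta$ with $2\ell\le\varepsilon$, and let $p$ attain $K(q,r)$. Put $\tilde p=(1-\zeta)p+\zeta\delta_1$ and $\eta=\zeta(1-r)/2$. Every $p'\in U(\tilde p,\eta)$ satisfies
$$\mathrm{mean}(p')\ge r+\eta,\qquad \mathrm{KL}(q\|p')\le K(q,r)+\varepsilon.\tag{7}$$
The posterior probability that $\Delta\ge\eta$ is therefore at least $c(\eta)e^{-nK(q,r)-\varepsilon n}$.

Let $\Gamma$ be the event that the next $k$ ratings average more than $r+\eta/2$. By Hoeffding's inequality, given $D$, this event fails with probability at most $e^{-k\eta^2/2}$ when $\Delta\ge\eta$. It occurs with at most that probability when $\Delta\le0$. Thus
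$$E_n[M^+_{n+k}]\ge E_n[\Delta\mathbf 1_\Gamma]\ge\eta\,c(\eta)e^{-nK(q,r)-\varepsilon n}-e^{-k\eta^2/2}.$$
Since $K(q,r)\le\ln(1/(1-r))$, the last term is at most half of the preceding one when $k\ge C(n+1)$ and $C$ is large. This proves (b).

Finally, $K(\cdot,r)$ is lower semicontinuous, because $\mathrm{KL}$ is jointly lower semicontinuous and the minimum is over a fixed compact set. For upper semicontinuity at $q$, pick $p'\in U(\tilde p,\eta)$ with all coordinates positive. By (7), the continuous function $\mathrm{KL}(\cdot\|p')$ bounds $K(\cdot,r)$ from above and is within $\varepsilon$ of it at $q$. As $\varepsilon$ is arbitrary, $K(\cdot,r)$ is continuous. □
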